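# Spurious Sparse Factors: One, Two, or Many Significant Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask what the factor selection procedure of Uematsu and Yamagata (2021) reports when there is no factor to select. We apply the SOFAR estimator with penalty $c\sqrt{T\log N}$ to $N$ standardized Gaussian white noise series of length $T$, and show that its global minimizer has three phases. Each fitted factor loads on exactly one series if $c>1+\sqrt2$, and on exactly two if $\sqrt2<c<1+\sqrt2$. If $c<\sqrt2$, a single fitted factor loads on $N^{1-c^2/2}$ series up to logarithmic factors, provided that this number is polynomially smaller than $T$. In every phase the procedure finds significant loadings, and its false discovery rate (FDR) tends to one. Thus pure noise can imitate a sparse weak factor whose apparent exponent is set by the penalty. In particular, "a very weak factor with two significant loadings" is the typical outcome under the null over a whole interval of penalties. We derive the null distribution of these two loadings, and show that the length of the estimated loading vector separates spurious factors from real ones.

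**Keywords.** Weak factor models, SOFAR estimator, Sparse principal components, Spurious discoveries, Phase transition.

## 1 Introduction

The approximate factor model of Chamberlain and Rothschild (1983) is a standard description of large economic panels. Its inferential theory was developed for strong factors by Bai (2003), and for weaker ones by Bai and Ng (2023), Choi and Yuan (2024), and Fan et al. (2024), among others.

Uematsu and Yamagata (2021), hereafter UY, consider *sparsity-induced weak factor (sWF) models*, in which a factor loads on about $N^\alpha$ series with $\alpha>0$. They debias the SOFAR estimator of Uematsu et al. (2019) and select the nonzero loadings by multiple testing. Their theory presumes that every fitted factor exists. We study the same method when this presumption fails.

### 1.1 Empirical evidence of very weak factors

UY apply their method to the residuals of Fama–French regressions for 194 securities. They find exactly two significant loadings, which they interpret as a very weak but significant factor. With principal components (PC) they find 45. These counts are converted into the exponents 0.13 and 0.72; see their Sections 6.3 and D.3.

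To interpret such counts, we need to know what noise would produce. *How many significant loadings does the method find when there is no factor?*

### 1.2 Contributions

We answer this question for the global SOFAR minimizer with penalty $\eta=c\sqrt{T\log N}$, which is the order prescribed by UY.

| Penalty constant | Nonzero loadings of a fitted factor | Limiting FDR |
|---|---|---|
| $c>1+\sqrt2$ | exactly 1 | 1 |
| $\sqrt2<c<1+\sqrt2$ | exactly 2 | 1 |
| $0<c<\sqrt2$ | $N^{1-c^2/2+o(1)}$ | 1 |

The first two rows hold for any fixed number of fitted factors and any polynomial relation between $N$ and $T$. The last row is proved for one fitted factor, under a condition that always holds when $T\ge N$. No interval of penalties in this range gives three loadings, or any larger fixed number.

With one factor, SOFAR is the $\ell_1$-penalized sparse PC estimator of Shen and Huang (2008) and Journée et al. (2010). The table therefore also describes the null solution path of that estimator. Journée et al. give the reformulation that we start from, together with a deterministic sufficient condition for a loading to vanish. To our knowledge, the support of the global solution under noise has not been determined before.

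The closest probabilistic results prescribe the size of the support. Jiang (2004) and Cai and Jiang (2012) treat the largest sample correlation. Cai et al. (2021) find the largest eigenvalue among principal minors of a fixed or slowly growing size; see also Dong et al. (2026). In our problem all sizes and weights compete, and the size is the unknown. Chen and Sen (2020) describe near-maximizers of a Gaussian quadratic form on $\ell_p$ spheres. For $p<2$ these have a single spike, accompanied by a flat component when $p>1$. We borrow their split into large and small coordinates, and our trial vector for $c<\sqrt2$ has the same spike-plus-flat shape. The two-loading phase has no counterpart in their results. It comes from a sharp deterministic inequality, our Lemma 1.

Chung and Storey (2015) point out that testing variables against their own principal components overstates significance. Onatski and Wang (2021) study spurious factors caused by persistence, and Liao et al. (2026) study PC estimation with too many factors. These papers do not treat penalized estimators.

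### 1.3 Notational remarks and organization

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for entrywise norms. The entrywise product is $\circ$, and $[N]=\{1,\dots,N\}$. The absolute entries of $v$ in decreasing order are $|v|_{(1)}\ge|v|_{(2)}\ge\cdots$. The constant $C$ does not depend on $N$ and may change from line to line. "With high probability" means with probability tending to one.

Section 2 defines the model and Section 3 recalls the method. Section 4 states the results, Section 5 returns to the application, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Models without Latent Factors

Let $Z$ be a nonrandom $T\times d$ matrix of observed regressors with fixed rank $d\ge0$, and let $M$ be the projection on the orthogonal complement of its columns. Random regressors independent of the errors are covered by conditioning. We observe $y_i=Z\gamma_i+e_i$ for $i\in[N]$, and form the standardized residuals

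$$
x_i=\sqrt T\,My_i/\|My_i\|,\qquad X=(x_1,\dots,x_N).
$$

**Assumption 1** (Errors)**.** The vectors $e_i\sim N(0,\sigma_i^2I_T)$ are independent, with arbitrary $\sigma_i>0$.

**Assumption 2** (Dimensions and penalty)**.** For fixed $\tau>0$ and $c>0$, we have $T=\lfloor N^\tau\rfloor$ and $\eta=c\sqrt{T\log N}$.

Under Assumption 1 every latent loading is zero. The FDR is then the probability of making any discovery.

## 3 Inferential Methodology

### 3.1 The debiased SOFAR estimator

For a fixed number $r$ of fitted factors, the SOFAR estimator $(\widehat F,\widehat B)$ is any global minimizer of

$$
\tfrac12\|X-FB'\|_{\mathrm F}^2+\eta\|B\|_1\quad\text{subject to } F'F/T=I_r,\ \ B'B\text{ diagonal}.\tag{1}
$$

Let $(\hat e_{ti})=X-\widehat F\widehat B'$. The debiased estimator of UY equals $\widehat B^{\mathsf d}=X'\widehat F/T$. The t-statistics used in their residual analysis are

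$$
\mathtt T_{ik}=\sqrt T\,\hat b^{\mathsf d}_{ik}/\hat\sigma_{ik},\qquad \hat\sigma_{ik}^2=T^{-1}\sum_t\hat f_{tk}^2\hat e_{ti}^2 .
$$

When $r=1$ we drop the index $k$.

### 3.2 Global inference for the loadings

Let $G(t)=2(1-\Phi(t))$, where $\Phi$ is the standard normal distribution function, and let $R(t)=\#\{(i,k):|\mathtt T_{ik}|\ge t\}$.

**Procedure 1** (UY)**.** Fix a level $q\in(0,1)$ and a cap $\bar t\le\sqrt{2\log(Nr)}$.

1. Set $t_0=\inf\{t\in[0,\bar t]:NrG(t)\le q\max(R(t),1)\}$. If this set is empty, set $t_0=\sqrt{2\log(Nr)}$.
2. Report $\widehat{\mathcal S}=\{(i,k):|\mathtt T_{ik}|\ge t_0\}$.

The FDR theorem of UY uses the cap

$$
\bar t^{\,2}=2\log(Nr)-a_1\log\log(Nr)+a_2,\qquad a_1>3,\ a_2>0.\tag{2}
$$

Our results hold for any cap unless (2) is mentioned.

## 4 Theory

### 4.1 Theory on large penalties

**Theorem 1** (One or two loadings)**.** *Suppose Assumptions 1 and 2 hold with $c>\sqrt2$ and $c\ne1+\sqrt2$. Put $p=2$ if $c<1+\sqrt2$, and $p=1$ otherwise. With high probability, every minimizer of (1) has the following properties.*

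*(i) The columns of $\widehat B$ have disjoint supports $P_1,\dots,P_r$, each with exactly $p$ elements. For $i\in P_k$, both $|\hat b_{ik}|$ and $|\hat b^{\mathsf d}_{ik}|$ equal $p^{-1/2}+o(1)$.*

*(ii) For $i\in P_k$ we have $|\mathtt T_{ik}|\ge C^{-1}\sqrt{T/\log N}$. Hence all these loadings are discovered, and the FDR tends to one.*

*(iii) If $r=1$ and $p=2$, then $P_1$ is the pair with the largest absolute sample correlation. Under the cap (2), $\widehat{\mathcal S}=P_1$.*

**Remark 1.** The constants have the following informal explanation. In units of $\sqrt{\log N}$, the best equally weighted group of $k$ series improves the square root of the explained sum of squares by $\sqrt{k-1}$; compare Cai et al. (2021, Theorem 3). The group pays the penalty $c\sqrt k$. A pair therefore beats a single series when $c<1+\sqrt2$.

The same calculation predicts triples once $c$ falls below about $1.30$. They never appear, because at $c=\sqrt2$ it already pays to attach many series with tiny weights. The main task in the proof is to show that no unequal weighting, of any size, pays before that point.

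### 4.2 Theory on small penalties

**Theorem 2** (Many loadings)**.** *Suppose Assumptions 1 and 2 hold with $r=1$ and $c<\sqrt2$. Put $\alpha=1-c^2/2$ and assume $\alpha<\tau$. With high probability, every minimizer of (1) satisfies*

$$
\frac{N^\alpha}{\log^{11}N}\ \le\ |\operatorname{supp}(\hat b)|,\ |\widehat{\mathcal S}|\ \le\ N^\alpha\log^{11}N,\qquad \|\hat b\|=1+o(1).
$$

The exponent $\log|\widehat{\mathcal S}|/\log N$ thus converges in probability to $1-c^2/2$. When $T\ge N$, every exponent in $(0,1)$ is obtained from white noise by some penalty.

Since (1) is nonconvex, an algorithm may return only a stationary point. At such a point with $r=1$ and $\hat b\ne0$, the factor is proportional to $X\hat b$. The next result shows that sparse stationary points also give false discoveries.

**Proposition 1** (Local solutions)**.** *Suppose Assumptions 1 and 2 hold with $r=1$. With high probability, Procedure 1 makes a discovery for every $\hat f$ with $\|\hat f\|^2=T$ that is a linear combination of at most $T/\log^3N$ columns of $X$. Here $\hat b$ minimizes (1) given $\hat f$.*

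**Remark 2.** These results do not contradict the FDR theorem of UY, which assumes that the fitted factors exist. They show that significant loadings cannot be used to verify that assumption.

### 4.3 Theory on recognizing a spurious factor

In the two-loading phase, the null distribution is explicit.

**Corollary 1** (Null distribution)**.** *Suppose Assumptions 1 and 2 hold with $r=1$ and $\sqrt2<c<1+\sqrt2$. Then for every $y\in\mathbb R$,*

$$
\mathbb P\Big(T\big(2\|\hat b^{\mathsf d}\|_\infty^2-1\big)^2-4\log N+\log\log N\le y\Big)\to\exp\Big(-\frac{e^{-y/2}}{\sqrt{8\pi}}\Big).
$$

In all three phases the squared loadings sum to $1+o(1)$, so a spurious factor explains as much as one series does. This suggests a diagnostic that also allows correlated errors.

**Proposition 2** (Length of the loading vector)**.** *Suppose Assumption 2 holds with $r=1$ and $c>\sqrt2$. Let the rows of $(e_1,\dots,e_N)$ be i.i.d. centered Gaussian vectors with a nonsingular correlation matrix $\Omega$. For any nonrandom unit vectors $v\in\mathbb R^N$, with high probability,*

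$$
(1-o(1))\sqrt{v'\Omega v}-2c\|v\|_1\sqrt{\frac{\log N}{T}}\ \le\ \|\hat b\|\ \le\ (1+o(1))\|\Omega\|^{1/2}.
$$

If there is no factor in the sense that $\|\Omega\|=O(1)$, then $\|\hat b\|$ stays bounded. Suppose instead that the rows follow an sWF model with leading exponent $\alpha_1>0$, and that their variances are bounded above and away from zero. Taking $v$ proportional to the first standardized loading vector shows that $\|\hat b\|^2$ has order $N^{\alpha_1}$. Hence $\log\|\hat b\|^2/\log N$ is consistent for the leading exponent, including the value zero.

## 5 Empirical Implications

In the residual analysis of UY, $N=194$ and $T=500$. Procedure 1 then declares significant every debiased loading larger than about $0.15\,\hat\sigma_i$ in magnitude. The asymptotic 5% critical value from Corollary 1 is about $0.78$, which corresponds to an absolute correlation of about $0.21$ between the two selected series.

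We have not reanalyzed their data, and we do not claim that their residuals are white noise. Their fit is preceded by the eigenvalue criterion of Onatski (2010), and the two selected firms belong to one industry. Both facts are separate evidence of dependence. They also choose the penalty by BIC, and do not state explicitly whether the residuals are standardized. Our conclusion is that two significant loadings under SOFAR, and many more under a smaller penalty, are not in themselves evidence of a factor.

## 6 Conclusion

We have determined what SOFAR and the associated multiple test report on standardized noise. A spurious factor has one, two, or polynomially many loadings, with transitions at $c=1+\sqrt2$ and $c=\sqrt2$. It passes the multiple test in every phase, but the length of its loading vector reveals it.

Our results are asymptotic and assume Gaussian errors. We have not treated the two boundary values of $c$ or data-driven penalties. For $c<\sqrt2$, the cases $r\ge2$ and $1-c^2/2\ge\tau$ also remain open.

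# Supplementary Material

## A Proofs of the Main Results

Put $\ell=\log N$ and $\lambda=\eta/\sqrt T=c\sqrt\ell$. The vectors $g_i=Me_i/\sigma_i$ are i.i.d. $N(0,M)$, and $x_i=\sqrt T g_i/\|g_i\|$. Write $\Xi=(g_1,\dots,g_N)$. Define a symmetric matrix $W$ with zero diagonal, and its quadratic form, by

$$
X'X=TI_N+\sqrt{T\ell}\,W,\qquad \Gamma(v)=\tfrac12v'Wv .
$$

For a unit vector $v$, let $\Psi(v)=\|Xv\|-\lambda\|v\|_1$ and $u_v=Xv/\|Xv\|$. Then

$$
\|Xv\|^2=T+2\sqrt{T\ell}\,\Gamma(v),\qquad \Psi(v)\le\sqrt T+\sqrt\ell\,\{\Gamma(v)-c\|v\|_1\}.\tag{A.1}
$$

We first reformulate (1) as in Journée et al. (2010). Let $u_k$ and $\beta_k$ be the columns of $F/\sqrt T$ and $\sqrt TB$. The criterion equals

$$
\tfrac12\|X\|_{\mathrm F}^2-\sum_k\big\{u_k'X\beta_k-\tfrac12\|\beta_k\|^2-\lambda\|\beta_k\|_1\big\}.
$$

Given $u$, the expression in braces is uniquely maximized by $\beta(u)$, the vector $X'u$ soft-thresholded at $\lambda$. Its maximum is $\psi(u)^2/2$, where $\psi(u)=\|\beta(u)\|$. Without the constraint on $B'B$, problem (1) therefore becomes the *relaxed problem* of maximizing $\sum_k\psi(u_k)^2$ over orthonormal $u_1,\dots,u_r$.

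For unit vectors $u$ and $v$,

$$
\psi(u)\ \ge\ u'Xv-\lambda\|v\|_1=\Psi(v)-\tfrac12\|Xv\|\,\|u-u_v\|^2,\tag{A.2}
$$

with equality at $v=v(u):=\beta(u)/\psi(u)$ when $\psi(u)>0$. Thus $\max\psi=\max\Psi\ge\sqrt T-\lambda$. When $r=1$, a solution $u$ of (1) satisfies $u=u_v$, where $v=v(u)$ maximizes $\Psi$.

We work on the event of Lemma 2. In deterministic arguments, $o(1)$ refers to an arbitrary sequence of realizations in these events and an arbitrary choice of minimizers. The conclusions are therefore uniform on the events.

Finally, suppose the only nonzero entry in row $i$ of $\widehat B$ is $\beta_i(u_k)/\sqrt T$. Lemma 2(a) gives $\hat\sigma_{ik}\le\max_t|\hat e_{ti}|\le C\sqrt\ell+|x_i'u_k|\,\|u_k\|_\infty$. Since $\mathtt T_{ik}=x_i'u_k/\hat\sigma_{ik}$, we obtain

$$
|\mathtt T_{ik}|^{-1}\le C\sqrt\ell/|x_i'u_k|+\|u_k\|_\infty .\tag{A.3}
$$

### A.1 Proof of Theorem 1

*Proof.* We use the extreme sets $P$, the vectors $v_P$, and the constants $\mu$ and $\kappa<c$ defined before Lemma 3. Write $u_P=u_{v_P}$, and let $V^*$ be the value of the relaxed problem.

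*Step 1: a lower bound.* Let $P_1,\dots,P_r$ be disjoint extreme sets such that all entries of $W$ between different sets are $o(1)$. The vectors $u_{P_k}$ then have mutual inner products $o(\sqrt{\ell/T})$, so Gram–Schmidt orthonormalization moves each of them by $o(\sqrt{\ell/T})$. By (A.2),

$$
V^*\ge\sum_k\Psi(v_{P_k})^2-o(\ell).\tag{A.4}
$$

For $p=1$, the sets $\{1\},\dots,\{r\}$ qualify by Lemma 2(e).

For $p=2$, any $r$ distinct extreme pairs qualify. Indeed, the squared entries of two such pairs sum to $8+o(1)$. Lemma 2(d) allows only $6+o(1)$ on three indices, so the pairs are disjoint. It allows $8+o(1)$ on four indices, so the entries between the pairs are $o(1)$. Such pairs exist by Lemma 2(e).

*Step 2: locating a solution.* Let $u_1,\dots,u_r$ solve the relaxed problem. Lemma 3, applied to a maximizer of $\Psi$, gives $\max\psi\le\sqrt T+(\mu+o(1))\sqrt\ell$. Together with (A.4), this shows that $\psi(u_k)=\sqrt T+(\mu+o(1))\sqrt\ell$ for every $k$.

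By (A.2), Lemma 3 applies to $v_k=v(u_k)$. It gives an extreme set $P_k$ such that, with $\zeta_k=\sum_{j\notin P_k}|v_{kj}|$,

$$
\Delta_k:=\Psi(v_{P_k})-\psi(u_k)\ \ge\ \tfrac12(c-\kappa)\sqrt\ell\,\zeta_k+\tfrac12\|Xv_k\|\,\|u_k-u_{v_k}\|^2 .\tag{A.5}
$$

Here $\Delta_k=o(\sqrt\ell)$ and $\|Xv_k\|\ge(1-o(1))\sqrt T$. Also $\|X(v_k-v_{P_k})\|\le\sqrt T\|v_k-v_{P_k}\|_1=o(\sqrt T)$. Hence $u_k=u_{P_k}+o(1)$, and orthogonality forces the sets $P_k$ to be distinct.

*Step 3: exact supports.* Inequality (A.4) now holds for these particular sets $P_k$. For $p=2$ this follows from Step 1, and for $p=1$ it holds because all singletons have the same value of $\Psi$. Since every $\Delta_k$ is nonnegative, we obtain $\Delta_k=o(\ell/\sqrt T)$.

By (A.5), both $\zeta_k$ and $\|u_k-u_{v_k}\|$ are $o(\sqrt{\ell/T})$. If $a_k$ is the restriction of $v_k$ to $P_k$, it follows that

$$
\big\|u_k-Xa_k/\|Xv_k\|\big\|=o(\sqrt{\ell/T}).
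$$

For $j\notin P_k$, (B.1) then gives $|x_j'u_k|\le(\kappa+o(1))\sqrt\ell<\lambda$. For $i\in P_k$ we have $|x_i'u_k|=(1+o(1))\sqrt{T/p}$. Thus $\beta(u_k)$ has support exactly $P_k$.

The supports are disjoint, so $B'B$ is diagonal. Every solution of the relaxed problem is therefore feasible for (1), and the two problems have the same solutions. This proves (i). The last display and Lemma 2(a) also give $\|u_k\|_\infty\le C\sqrt{\ell/T}$, so (A.3) proves (ii).

*Step 4: no other discoveries.* Let $r=1$ and $p=2$. By Lemma 3, a maximizer of $\Psi$ equals $v_{P_1}$. For a pair with sample correlation $\rho$, we have $\Psi(v_P)=\sqrt{T(1+|\rho|)}-\sqrt2\lambda$. Hence $P_1$ maximizes $|\rho|$.

For a fixed pair $P$ and $j\notin P$, put $S_j(P)=x_j'u_P/\|u_P\circ x_j\|$. Let $R_P(t)$ count the indices with $|S_j(P)|\ge t$. Take $\mathcal U$ from Lemma 4 with $\delta=\tau/3$. Let $\mathcal B_P$ be the event that $u_P\in\mathcal U$ and at least one of the following fails:

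$$
\max_{j\notin P}|S_j(P)|<\sqrt{2\ell},\qquad 2+R_P(t)<NG(t)/q\ \text{ for all }t\in[0,\bar t].\tag{A.6}
$$

Condition on the two series in $P$, with $u_P\in\mathcal U$. The statistics $S_j(P)$ are then i.i.d., with tail $(1+o(1))G(t)$ by Lemma 4(i). The first condition fails with probability $O(NG(\sqrt{2\ell}))=o(1)$.

For the second condition, fix $\theta>1$ with $\theta^2<1/q$. Consider the points $t\in[0,\bar t]$ at which $G(t)/G(\bar t)$ is a power of $\theta$, together with $t=0$. At each of them, Chebyshev's inequality gives $\mathbb P(2+R_P(t)>\theta NG(t))\le C/(NG(t))$. These bounds sum to $O(1/(NG(\bar t)))$, which is $o(1)$ under (2). Monotonicity between the points then gives the second condition.

Thus the conditional probability of $\mathcal B_P$ is at most a deterministic $\omega_N\to0$, and we may take $\omega_N\ge1/\ell$. Choose $w$ so that $\binom N2\mathbb P(|W_{12}|\ge w)=\omega_N^{-1/2}$. The entries of $W$ above the diagonal are pairwise independent by rotation invariance. By Chebyshev's inequality, some pair reaches $w$ with probability at least $1-\omega_N^{1/2}$. The probability that some pair $P$ reaches $w$ while $\mathcal B_P$ occurs is at most $\omega_N^{1/2}$.

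Since $u_{P_1}\in\mathcal U$, (A.6) holds for $P_1$ with high probability. We have $\mathtt T_j=S_j(P_1)$ for $j\notin P_1$, so the set in Procedure 1 is empty. Therefore $t_0=\sqrt{2\ell}$ and $\widehat{\mathcal S}=P_1$. □

### A.2 Proof of Theorem 2

*Proof.* Put $m=N^\alpha=Ne^{-\lambda^2/2}$. The ratio $m/T$ tends to zero polynomially, so Lemma 2(c) applies to all the sets used below. Let $u$ be a solution, $v=v(u)$, and $\psi=\psi(u)=\max\Psi$.

*Step 1: a lower bound on $\psi$.* Given $x_1$, the events $|x_j'x_1|/\sqrt T\ge\lambda+1/\lambda$, $j\ge2$, are independent. Each has probability at least $C^{-1}m/(N\lambda)$. This is because $g_j'x_1/\sqrt T$ is standard normal and $\|g_j\|=\sqrt T+O(\sqrt\ell)$ outside an event of probability $N^{-3}$. With high probability, we can therefore select $k_0=\lfloor m/\ell\rfloor$ such indices.

Let $w$ have entries $\operatorname{sgn}(x_j'x_1)/\sqrt{k_0}$ at these indices and zeros elsewhere. Put $\theta=\ell^{-2}$ and $\tilde v=\sqrt{1-\theta^2}\,\iota+\theta w$, where $\iota$ is the first coordinate vector. By Lemma 2(c), both $|\Gamma(w)|$ and $|\Gamma(\tilde v)|$ are at most $C\sqrt{k_0}$. Expanding the square root in (A.1) gives

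$$
\Psi(\tilde v)-\sqrt T\ge\theta\sqrt{k_0}\big\{(1-\theta^2)(\lambda+1/\lambda)-\lambda-C\theta\sqrt\ell\big\}-\lambda-C\ell k_0/\sqrt T .
$$

The expression in braces is $(1+o(1))/\lambda$, and the last two terms are negligible. Hence

$$
\psi\ge\sqrt T+\sqrt m\,\ell^{-4}.\tag{A.7}
$$

*Step 2: the $\ell_1$-norm of $v$.* Let $m_1=\lceil m\ell^2\rceil$, $L_1=\sum_{j\le m_1}|v|_{(j)}$, and $L_2=\|v\|_1-L_1$. In Lemma 2(b) we have $h_j^2-\lambda^2=2\log(m\ell/j)$. Thus $h_j+C\ell/\sqrt T-\lambda$ is at most $2\sqrt\ell$ for all $j$, and at most $-1/\lambda$ for $j>m_1$. It follows that

$$
\sqrt m\,\ell^{-4}\le\psi-\sqrt T\le C\sqrt\ell+2\sqrt\ell\,L_1-L_2/\lambda .
$$

Since $L_1\le\sqrt{m_1}$, this yields

$$
L_1\ge\sqrt m\,\ell^{-5},\qquad \|v\|_1\le\bar L:=C\sqrt m\,\ell^2,\qquad \|\hat b\|=\psi/\sqrt T\to1 .
$$

*Step 3: lower bounds on both counts.* Entries of $v$ smaller than $\ell^{-8}/\sqrt m$ in magnitude contribute $O(\sqrt m\,\ell^{-6})$ to $L_1$. The other entries therefore have $\ell_1$-norm at least $\sqrt m\,\ell^{-5}/2$. By the Cauchy–Schwarz inequality, there are at least $m\ell^{-10}/4$ of them.

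Each of them satisfies $|x_j'u|\ge\psi|v_j|\ge\ell^{-8}\sqrt{T/m}$. Moreover,

$$
\|u\|_\infty\le\|X\|_\infty\bar L/\sqrt T\le C\ell^{5/2}\sqrt{m/T}.\tag{A.8}
$$

By (A.3), their t-statistics grow polynomially, so they are all discovered.

*Step 4: the upper bound on the support.* Let $k=\lceil m\ell^9\rceil$, and suppose $v$ has at least $2k$ nonzero entries. Let $J$ index the entries of ranks $k+1,\dots,2k$ in magnitude. Then $\|v_J\|\le\bar L/\sqrt k\le C\ell^{-5/2}$. Put $s=\operatorname{sgn}(v_J)/\sqrt k$ and $D=\|Xv\|$, so that $D\ge\psi\ge\sqrt T$ by (A.7).

On the support of $v$ we have $\operatorname{sgn}(v_j)\,x_j'Xv=D(\lambda+\psi|v_j|)$. Summing over $J$ and using Lemma 2(c), we get

$$
s'X_J'X_{J^c}v_{J^c}=D\lambda\sqrt k+(D\psi-T)\,s'v_J-\sqrt{T\ell}\,s'W_{JJ}v_J\ \ge\ D\sqrt k\,(\lambda-C\ell^{-2}).
$$

Also $\|X_{J^c}v_{J^c}\|/D\le1+\|X_Jv_J\|/D\le1+C\ell^{-5/2}$. Rescale $X_{J^c}v_{J^c}/D$ into the unit ball, and replace $x_j$ by $g_j$ for $j\in J$ using Lemma 2(a). For some $\tilde s\in\{\pm k^{-1/2}\}^J$, we obtain

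$$
\sup_{y\in\mathcal K_J}(\Xi_J\tilde s)'y\ge\sqrt k\,(\lambda-C\ell^{-2}),\tag{A.9}
$$

where $\mathcal K_J=\{X_{J^c}a/\sqrt T:\|a\|_1\le\bar L,\ \|X_{J^c}a\|\le\sqrt T\}$.

For fixed $J$ and $\tilde s$, the vector $\Xi_J\tilde s\sim N(0,M)$ is independent of $\mathcal K_J$. The supremum is a 1-Lipschitz function of this vector. Its conditional mean is at most $\bar L\sqrt{2\log(2N)}\le C\sqrt k\,\ell^{-2}$. By Gaussian concentration, (A.9) has probability at most

$$
\exp\{-k(\lambda-C\ell^{-2})^2/2\}\le(2m/N)^k .
$$

There are at most $(2eN/k)^k$ choices of $(J,\tilde s)$, and $(4em/k)^k\to0$. Hence $|\operatorname{supp}(v)|<2k$ with high probability.

*Step 5: the upper bound on discoveries.* The vector $u$ lies in the span of the series in $\operatorname{supp}(v)$. By (A.8), it belongs to the set $\mathcal U$ of Lemma 4 with $\delta=(\tau-\alpha)/3$. Outside the support, $\mathtt T_j=x_j'u/\|u\circ x_j\|$. Choose $\varepsilon>0$ with $(1+\varepsilon)q<1$. Lemma 4(ii) gives

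$$
|\widehat{\mathcal S}|\le2k+(1+\varepsilon)NG(t_0)+Ck\ell .
$$

In both branches of Procedure 1 we have $NG(t_0)\le q|\widehat{\mathcal S}|+1$. In the first branch this follows from the continuity of $G$ and the monotonicity of $R$. In the second, $NG(t_0)\le1$. Therefore $|\widehat{\mathcal S}|\le Ck\ell\le m\ell^{11}$. □

### A.3 Proof of Proposition 1

*Proof.* Write $u=\hat f/\sqrt T=X_Aa$ with $k=|A|\le T/\ell^3$. By Lemma 2(c), the singular values of $X_A$ are at least $\sqrt T/2$. Thus $\|X_A'u\|\ge\sqrt T/2$ and $\|a\|\le2/\sqrt T$.

It follows that $|x_i'u|\ge\sqrt{T/(4k)}$ for some $i\in A$, and that $\|u\|_\infty\le C\sqrt{k\ell/T}$. By (A.3), $|\mathtt T_i|\ge\ell/C>\sqrt{2\ell}\ge t_0$. □

### A.4 Proof of Corollary 1

*Proof.* Let $\rho_*$ be the largest absolute sample correlation. By Steps 3 and 4 of Section A.1, $\|\hat b^{\mathsf d}\|_\infty^2=(1+\rho_*)/2$ with high probability.

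Cai and Jiang (2012) consider the largest absolute inner product $\rho_*$ among $N$ independent uniform unit vectors in $\mathbb R^n$. They prove that $n\rho_*^2-4\log N+\log\log N$ has the stated limit when $\log N=o(\sqrt n)$. Apply this with $n=T-d$, and note that $d\rho_*^2\to0$ in probability. □

### A.5 Proof of Proposition 2

*Proof.* Define $g_i$ as before, with $\sigma_i^2$ the error variance. In coordinates for the range of $M$, we now have $\Xi=\Xi_0\Omega^{1/2}$ with $\Xi_0$ standard Gaussian. Lemma 2(a) still holds, so $X=\Xi\Lambda$ with $\Lambda$ diagonal and $\|\Lambda-I\|=o(1)$.

Repeat the comparison in the proof of Lemma 2(b), indexed by the unit vectors $\Omega^{1/2}w$, as in Raskutti et al. (2010). For a standard Gaussian vector $\xi$, we have $\mathbb P(\|\Omega^{1/2}\xi\|_\infty>\sqrt{2\ell})\le NG(\sqrt{2\ell})\to0$. Hence, with high probability,

$$
\|\Xi w\|\le(\sqrt T+\sqrt\ell)\sqrt{w'\Omega w}+\sqrt{2\ell}\,\|w\|_1\quad\text{for all }w.
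$$

Since $c>\sqrt2$, this gives $\max\Psi\le(1+o(1))\sqrt{T\|\Omega\|}$.

For the lower bound, evaluate $\Psi$ at $\Lambda^{-1}v/\|\Lambda^{-1}v\|$ and use $\|\Xi v\|^2/(v'\Omega v)\sim\chi^2_{T-d}$. Both claims follow from $\|\hat b\|=\max\Psi/\sqrt T$. □

## B Lemmas and their Proofs

**Lemma 1.** *Let $A$ be a symmetric matrix with zero diagonal such that $\sum_{i<j;\,i,j\in S}A_{ij}^2\le2|S|$ for every index set $S$. Then every unit vector $v$ satisfies*

$$
\tfrac12v'Av\le\min\big\{\|v\|_1^2,\ \sqrt2\,\|v\|_1\big\}-1 .
$$

*Proof.* Sets of size two give $|A_{ij}|\le2$, and hence $v'Av/2\le\|v\|_1^2-1$.

For the second bound, we may take absolute values, discard zeros, and reorder, so that $v_1\ge v_2\ge\dots>0$. Put $Q_j=\sum_{i\le j}v_i^2$ and $a_j=\min(v_j/\sqrt2,1/4)$. For $i<j$,

$$
v_iv_jA_{ij}\le\tfrac12a_jA_{ij}^2+v_i^2v_j^2/(2a_j).
$$

The $a_j$ are nonincreasing, and $\sum_{j\le n}\sum_{i<j}A_{ij}^2\le2n$ for every $n$. Summation by parts therefore gives

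$$
\tfrac12v'Av\le\sum_j\Big(a_j+\frac{v_j^2Q_{j-1}}{2a_j}\Big).
$$

Let $H=\{j:v_j\ge1/\sqrt8\}$ and $Q=\sum_{j\in H}v_j^2$. On $H$ we have $a_j=1/4$, so these terms sum to $Q^2+\sum_{j\in H}(1/4-v_j^4)$. For $x\ge1/\sqrt8$,

$$
x^4-2x^2+\sqrt2x-\tfrac14=\big(x-\tfrac1{\sqrt2}\big)^2\big(x^2+\sqrt2x-\tfrac12\big)\ge0 .
$$

The contribution of $H$ is thus at most $\sqrt2\sum_{j\in H}v_j-2Q+Q^2$.

For $j\notin H$, the term equals $\sqrt2v_j-v_j(1-Q_{j-1})/\sqrt2$, which is at most $\sqrt2v_j-2v_j^2(1-Q_{j-1})$. Moreover,

$$
2\sum_{j\notin H}v_j^2(1-Q_{j-1})=2\sum_{j\notin H}\sum_{i\ge j}v_j^2v_i^2\ge(1-Q)^2 .
$$

The total is at most $\sqrt2\|v\|_1-2Q+Q^2-(1-Q)^2=\sqrt2\|v\|_1-1$. □

**Lemma 2.** *Under Assumptions 1 and 2, there are deterministic sequences $\varepsilon_N\to0$ and $K_N\to\infty$ such that the following hold simultaneously with high probability.*

*(a) $\max_i\big|\|g_i\|-\sqrt T\big|\le C\sqrt\ell$ and $\|X\|_\infty\le C\sqrt\ell$.*

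*(b) With $h_j=\sqrt{2\log(N\ell/j)}$, every unit vector $v$ satisfies*

$$
\|Xv\|\le\sqrt T+C\sqrt\ell+\sum_j\big(h_j+C\ell/\sqrt T\big)|v|_{(j)} .
$$

*(c) $\|W_{SS}\|\le C\sqrt{|S|}$ whenever $|S|\le T/\ell$.*

*(d) For all $H\subset S\subset[N]$ with $|H|\le K_N$, the sum of $W_{ij}^2$ over the pairs $\{i,j\}\subset S$ that meet $H$ is at most $2(1+\varepsilon_N)|S|$.*

*(e) There are $r$ disjoint pairs with $|W_{ij}|\ge2-\varepsilon_N$. Also $|W_{ij}|\le\varepsilon_N$ for $i,j\le r$.*

*Proof.* Part (a) follows from Gaussian tail bounds and a union bound. For the other parts, identify the range of $M$ with $\mathbb R^n$, where $n=T-d$.

(b) We use the Gaussian comparison method of Gordon (1985). Let $z$, $g$, and $\xi$ be independent standard Gaussians in $\mathbb R$, $\mathbb R^n$, and $\mathbb R^N$, also independent of $\Xi$. Consider the processes $u'\Xi v+z$ and $g'u+\xi'v$, indexed by unit vectors $u$ and $v$. They have equal variances. The covariance of the first exceeds that of the second by $(1-u'\tilde u)(1-v'\tilde v)\ge0$.

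By Slepian's inequality, the first process is no more likely than the second to exceed a given continuous boundary somewhere. Since $\mathbb P(z\ge0)=1/2$, the probability that

$$
\|\Xi v\|>\sqrt T+\sqrt\ell+\sum_jh_j|v|_{(j)}\quad\text{for some unit }v
$$

is at most $2\mathbb P(\|g\|>\sqrt T+\sqrt\ell)+2\mathbb P(|\xi|_{(j)}>h_j\text{ for some }j)$.

The first term vanishes. For $N$ i.i.d. uniform variables in increasing order and $\theta\le1$, Simes (1986) shows that $\mathbb P(U_{(j)}\le j\theta/N\text{ for some }j)=\theta$. As $G(h_j)\le j/(N\ell)$, the second term is at most $2/\ell$. Rescaling the columns by (a) proves (b).

(c) The singular values of an $n\times s$ standard Gaussian matrix with $s\le n$ lie within $\sqrt s+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=2\sqrt{s\ell}$ and a union bound over $S$. By (a), the singular values of $X_S$ are then within $C\sqrt{|S|\ell}$ of $\sqrt T$. Squaring proves (c).

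(d) Fix $K$ and $\delta>0$, and take $H\subset S$ with $|H|\le K$ and $|S|=s$. Order $S$ with the elements of $H$ first. Let $\Pi_j$ project on the span of those $g_i$ with $i\in H$ that precede $j$. By (a) and (c), the sum in question is at most $(1+o(1))\ell^{-1}\sum_{j\in S}\|\Pi_jg_j\|^2$, uniformly in $H$ and $S$.

By successive conditioning, $\sum_{j\in S}\|\Pi_jg_j\|^2$ is chi-squared with at most $Ks$ degrees of freedom. Chernoff's bound shows that it exceeds $2(1+\delta)s\ell$ with probability at most $(C_{K,\delta}N^{-1-\delta/2})^s$. There are at most $(2N)^s$ choices of $(H,S)$, so the total probability over $s\ge1$ vanishes. Now let $K\to\infty$ and $\delta\to0$ sufficiently slowly.

(e) Given $x_i$, the variable $\sqrt\ell\,W_{ij}$ is a standard normal variable multiplied by $\sqrt T/\|g_j\|$. This proves the second claim. It also gives $\mathbb P(|W_{ij}|\ge2-\delta)=N^{-(2-\delta)^2/2+o(1)}$ for fixed $\delta\in(0,2)$. The entries above the diagonal are pairwise independent by rotation invariance. Apply Chebyshev's inequality within each of $r$ disjoint blocks of $\lfloor N/r\rfloor$ series, and let $\delta\to0$ slowly. □

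For the next lemma, take $c$ and $p$ as in Theorem 1. Call a set $P$ *extreme* if $|P|=p$ and, when $P=\{i,j\}$, $|W_{ij}|=2+o(1)$. Let $v_P$ be a unit vector supported on $P$ whose nonzero entries have equal magnitude and satisfy $\Gamma(v_P)\ge0$. It is determined up to sign.

Put $\mu=\max(-c,\,1-\sqrt2c)$. By (A.1), every extreme set satisfies

$$
\Psi(v_P)=\sqrt T+(\mu+o(1))\sqrt\ell .
$$

Let $\kappa=2$ if $p=1$ and $\kappa=\sqrt2$ if $p=2$, so that $\kappa<c$. For an extreme set, Lemma 2(d) with $H=S=P\cup\{j\}$ gives

$$
\max_{j\notin P}\sum_{i\in P}W_{ij}^2\le\kappa^2+o(1).\tag{B.1}
$$

**Lemma 3.** *On the event of Lemma 2, let $v$ be a unit vector with $\Psi(v)\ge\sqrt T+(\mu-o(1))\sqrt\ell$. Then there are an extreme set $P$ and a choice of sign such that $\|v-v_P\|_1=o(1)$ and*

$$
\Psi(v)\le\Psi(v_P)-\tfrac12(c-\kappa)\sqrt\ell\sum_{j\notin P}|v_j| .
$$

*Moreover, $\Psi(v)=\Psi(v_P)$ only if $v=v_P$.*

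*Proof.* *Step 1: the $\ell_1$-norm.* Put $L=\|v\|_1$. Lemma 2(b) gives $\Psi(v)\le\sqrt T+C\sqrt\ell-(c-\sqrt2-o(1))\sqrt\ell\,L$, so $L\le C$. It also gives $\|Xz\|\le\sqrt T\|z\|+C\sqrt\ell\|z\|_1$ for all $z$. Squaring yields

$$
\Gamma(z)\le C\|z\|\,\|z\|_1+C\sqrt{\ell/T}\,\|z\|_1^2 .\tag{B.2}
$$

Let $H$ index the $K_N$ largest entries of $|v|$, and let $z$ be the restriction of $v$ to $H^c$. Then $\|z\|^2\le L^2/K_N$, so $\Gamma(z)\le o(1)$.

Obtain $W^H$ from $W$ by setting the $H^c\times H^c$ block to zero. By Lemma 2(d), the matrix $W^H/\sqrt{1+\varepsilon_N}$ satisfies the hypothesis of Lemma 1. Since $\Gamma(v)=v'W^Hv/2+\Gamma(z)$, (A.1) gives

$$
\mu-o(1)\le\Gamma(v)-cL\le\min(L^2,\sqrt2L)-1-cL+o(1).
$$

The function of $L$ on the right is strictly convex on $[1,\sqrt2]$ and strictly decreasing thereafter. Its values at $1$ and $\sqrt2$ are $-c$ and $1-\sqrt2c$. It therefore attains its maximum $\mu$ only at $\sqrt p$, and $L\to\sqrt p$.

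*Step 2: the large entries.* Let $i_0$ index the largest entry of $|v|$, so that $|v_{i_0}|\ge1/L$. If $p=1$, this already gives $\|v-v_P\|_1=o(1)$ with $P=\{i_0\}$.

If $p=2$, then $\Gamma(v)\ge1-o(1)$ and $2\sum_{i<j}|v_iv_j|=L^2-1\to1$. Hence

$$
\sum_{i<j}|v_iv_j|\big\{2\sqrt{1+\varepsilon_N}-\operatorname{sgn}(v_iv_j)W_{ij}\big\}\to0,
$$

where every term is nonnegative by Lemma 2(d). The same lemma on three indices shows that at most one $j_0$ has $|W_{i_0j_0}|>1.9$. All entries other than $i_0$ and $j_0$ therefore have total $\ell_1$-norm $o(1)$.

Since $L-|v_{i_0}|\ge\sqrt2-1-o(1)$, the index $j_0$ exists and $|v_{j_0}|$ is bounded away from zero. Thus $\operatorname{sgn}(v_{i_0}v_{j_0})W_{i_0j_0}\to2$. Finally, $|v_{i_0}|+|v_{j_0}|\to\sqrt2$ forces both magnitudes to tend to $1/\sqrt2$. Take $P=\{i_0,j_0\}$.

*Step 3: the small entries.* Write $v=a+z$, with $a$ supported on $P$ and $z$ on $P^c$. Put $\zeta=\|z\|_1=o(1)$ and $\bar a=a/\|a\|$. We have $0\le\Gamma(a)\le\Gamma(\bar a)$. By (B.1) and (B.2),

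$$
\Gamma(v)=\Gamma(a)+a'Wz+\Gamma(z)\le\Gamma(\bar a)+(\kappa+o(1))\zeta .
$$

As $\|X\bar a\|\ge\sqrt T$, (A.1) gives $\|Xv\|\le\|X\bar a\|+(\kappa+o(1))\sqrt\ell\,\zeta$. Also $\|v\|_1\ge\|\bar a\|_1+\zeta-\sqrt2\zeta^2$. Therefore

$$
\Psi(v)\le\Psi(\bar a)-(c-\kappa-o(1))\sqrt\ell\,\zeta .
$$

If $p=1$, then $\bar a=v_P$. If $p=2$, put $s=\|\bar a\|_1=\sqrt2-o(1)$. Then

$$
\Psi(\bar a)=\big\{T+\sqrt{T\ell}\,|W_{i_0j_0}|(s^2-1)\big\}^{1/2}-\lambda s .
$$

Between this value of $s$ and $\sqrt2$, the derivative of the right side is $(2\sqrt2-c+o(1))\sqrt\ell>0$. Hence $\Psi(\bar a)\le\Psi(v_P)$, with equality only when $\bar a=v_P$. □

**Lemma 4.** *Fix $\delta>0$, and let $\mathcal U$ be the set of unit vectors in the range of $M$ with $\|u\|_\infty\le N^{-\delta}$.*

*(i) Uniformly in nonrandom $u\in\mathcal U$ and $t\in[0,\sqrt{2\ell}]$,*

$$
\mathbb P\big(|x_j'u|\ge t\|u\circ x_j\|\big)=(1+o(1))G(t).
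$$

*(ii) Fix $\varepsilon>0$ and a sequence of integers $k\ge1$. With high probability, for all $A$ with $|A|\le k$, all $u\in\mathcal U$ in the column space of $X_A$, and all $t\in[0,\sqrt{2\ell}]$,*

$$
\#\{j\notin A:|x_j'u|\ge t\|u\circ x_j\|\}\le(1+\varepsilon)NG(t)+Ck\ell .
$$

*Proof.* By scale invariance we may replace $x_j$ by $g_j$. The variable $g_j'u$ is standard normal. The norm $\|u\circ g_j\|$ is $N^{-\delta}$-Lipschitz in $g_j$, and its second moment lies in $[1-dN^{-2\delta},1]$. By Gaussian concentration, it differs from one by more than $\ell^{-2}$ with probability at most $N^{-3}$. A shift of $t$ by $O(1/\ell)$ changes $G(t)$ by a factor $1+o(1)$, uniformly on $[0,\sqrt{2\ell}]$. This proves (i).

For (ii), fix $A$ and condition on $X_A$. The admissible vectors $u$ have a $1/(NT)$-net consisting of at most $(3NT)^k$ admissible vectors. Replace $u$ by a nearest net point $\tilde u$, and round $t$ down to a multiple $\tilde t$ of $1/\ell$. On the event of Lemma 2(a), every counted index satisfies

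$$
\|\tilde u\circ g_j\|<1-\ell^{-2}\qquad\text{or}\qquad|g_j'\tilde u|\ge\tilde t-1/\ell .
$$

For $j\notin A$, these events are conditionally independent, and each has probability at most $(1+o(1))G(t)$. A binomial variable with mean $\nu$ exceeds $(1+\varepsilon/2)\nu+y$ with probability at most $e^{-c_\varepsilon y}$, for some $c_\varepsilon>0$. The number of choices of $(A,\tilde u,\tilde t)$ is $e^{O(k\ell)}$. Taking $y=Ck\ell$ with $C$ large completes the proof. □
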